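# Only Renewal Objectives Admit Tractable Off-Policy Policy Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy policy gradient methods replace the average reward by a surrogate that can be estimated from behavior data, and their guarantees concern stationary points of that surrogate. We determine which surrogates can be optimized globally. Any objective that weights rewards by a mixture of products of past importance ratios is described by a random set of time lags. If this set is a renewal process, every stationary point is optimal. In every other case there are tabular instances with exponentially many spurious local maxima, and optimization to a constant accuracy is NP-hard. The counterfactual objective used by GeoffPAC and VOMPS is on the hard side for all nontrivial parameters. We find its approximation threshold up to absolute constants, and do the same for every discount function in episodic problems. We also show that its exact maximizer can earn almost nothing in a task where greedy play is nearly optimal.

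## 1 Introduction

*Off-policy policy search* improves a target policy $\pi$ using data from a behavior policy $\mu$. In a continuing task the quantity of interest is the average reward of $\pi$, but the data do not come from the state distribution of $\pi$. Algorithms therefore ascend a surrogate. ACE [Imani et al., 2018] uses the excursion objective, which is the discounted return from a state drawn under $\mu$. GeoffPAC [Zhang et al., 2019] uses the counterfactual objective, whose second discount factor $\hat\gamma$ interpolates between the excursion objective and the average reward. Lyu et al. [2020] added recursive momentum to obtain VOMPS, and analyzed how quickly it reaches a stationary point.

*Global optimality* is what turns such a rate into a statement about the learned policy. At both ends of the interpolation, tabular policy search in an ergodic MDP has no spurious stationary points and can be solved by linear programming. One would hope that the same holds in between, and that a larger $\hat\gamma$ gives a better policy. More broadly, one would like to know how much freedom there is in designing an off-policy objective.

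This paper answers these questions with four results.

**(1)** We classify all objectives formed by mixing products of importance ratios. They are tractable exactly when they have a renewal structure, unless P = NP (Theorem 1).

**(2)** Up to absolute constants, the counterfactual objective can be optimized efficiently only to the accuracy at which it agrees with an ordinary discounted or average-reward objective (Theorem 2).

**(3)** For any discount function, the best error achievable in polynomial time is proportional to its distance from geometric discounting (Theorem 3).

**(4)** If $\gamma+\hat\gamma>1$, the unique maximizer of the counterfactual objective can have average reward about $1-\gamma\hat\gamma$, while every maximizer of the excursion objective earns about $1$ (Theorem 4).

Sec. 2 gives background. Sec. 3 presents the classification and the thresholds, and Sec. 4 studies the deployed policy. Sec. 5 discusses related work and Sec. 6 concludes. All proofs are in the Appendix.

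## 2 Preliminaries

We first state the two hardness results that we use, and then recall the off-policy objectives.

### 2.1 Hard Problems in Non-Convex Optimization

**Fact 1** [Alimonti and Kann, 2000]. There is $\epsilon_0\in(0,1)$ such that, in cubic graphs on $n$ vertices, it is NP-hard to find a cut within $\epsilon_0n$ of the maximum. It is also NP-hard to find a vertex cover within $\epsilon_0n$ of the minimum.

**Fact 2** [Fearnley et al., 2024]. The following problem is complete for the class CLS = PPAD ∩ PLS. Given a rational quadratic polynomial $q$ and $\epsilon>0$ in binary, find $x\in[-1,1]^n$ such that, for each $j$, $\partial_jq(x)\le\epsilon$ unless $x_j=1$, and $\partial_jq(x)\ge-\epsilon$ unless $x_j=-1$.

### 2.2 Reinforcement Learning and Off-Policy Objectives

We consider finite MDPs with kernel $P(s'|s,a)$ and rewards $r(s,a)\in[0,1]$. The action set may depend on the state. A *policy* maps each state to a distribution over its actions and does not observe time. We write $P_\pi$, $r_\pi$ and $d_\pi$ for its transition matrix, reward vector and stationary distribution. The importance ratio at time $t$ is $\rho_t=\pi(a_t|s_t)/\mu(a_t|s_t)$.

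The average reward is $J_{\rm avg}(\pi)=d_\pi^\top r_\pi$. For $\gamma,\hat\gamma\in[0,1)$, the *counterfactual objective* is

$$J_{\gamma,\hat\gamma}(\pi)=(1-\gamma)(1-\hat\gamma)\,d_\mu^\top(I-\hat\gamma P_\pi)^{-1}(I-\gamma P_\pi)^{-1}r_\pi .$$

This is the objective of VOMPS with unit interest, multiplied by $1-\gamma$ so that it lies in $[0,1]$. The *excursion objective* is $J_{\gamma,0}$. For a fixed ergodic MDP, $J_{\gamma,\hat\gamma}\to J_{\rm avg}$ as $\hat\gamma\to1$.

We optimize over all policies, so no error comes from function approximation. A policy is *$\epsilon$-optimal* for $J$ if $J(\pi)\ge\max J-\epsilon$. It is a *stationary point* if

$$\operatorname{gap}(\pi):=\max_{\pi'}\langle\nabla J(\pi),\pi'-\pi\rangle$$

is zero. An MDP is *$\tau$-mixing* if, for every $\pi$, any two rows of $P_\pi^\tau$ are within $1/2$ in total variation. The value $\tau=\infty$ imposes no restriction. In complexity statements the objective is fixed, and the input is the MDP and $\mu$, given by rational numbers.

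## 3 Objective Design and Analysis

### 3.1 Schedule-Based Objective Design

Let $T\subset\{0,1,2,\dots\}$ be finite. Run $\mu$ in steady state, but let $\pi$ choose the actions at the times $-j$ with $j\in T$. Let $J_T(\pi)$ be the expected reward at time $0$. We call time $-j$ *lag* $j$.

A *schedule* is a random finite set $\mathcal T$ of lags, independent of the MDP. Its objective is

$$J(\pi)=\mathbb E\,J_{\mathcal T}(\pi)=\mathbb E_\mu[M_tr_t],\qquad M_t=\sum_T\Pr(\mathcal T=T)\prod_{j\in T}\rho_{t-j}.$$

Thus schedules describe exactly the emphatic weights $M_t$ that are convex combinations of products of distinct past ratios. For example, let $N$ have the geometric law $\mathrm{Geo}_\gamma(t)=(1-\gamma)\gamma^t$. The schedule $\{0,\dots,N\}$ gives $M_t=(1-\gamma)\rho_tF_t$, where $F_t$ is the follow-on trace of Sutton et al. [2016].

A schedule is *renewal* if there are subprobability distributions $\beta$ on $\{0,1,\dots\}$ and $\alpha$ on $\{1,2,\dots\}$, with $\lambda:=\sum_g\alpha(g)<1$, such that for all $k\ge1$,

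$$\Pr\big(\mathcal T=\{t_1<\dots<t_k\}\big)=(1-\lambda)\,\beta(t_1)\prod_{i=2}^k\alpha(t_i-t_{i-1}).\tag{1}$$

In words, the schedule starts afresh after each of its points.

### 3.2 Theoretical Analysis

We use two assumptions.

**Assumption 1 (Coverage and Ergodicity).** The behavior policy gives every action positive probability, and every $P_\pi$ is irreducible and aperiodic.

**Assumption 2 (Finite Mean Size).** $\mathbb E|\mathcal T|<\infty$.

The derivative of $J_T$ along $\pi'-\pi$ is at most $|T|$ in absolute value, so Assumption 2 makes $J$ continuously differentiable. Our main result is the following dichotomy.

**Theorem 1.** *Fix a schedule, and let $J$ be its objective. Under the above assumptions:*

**(a)** *If the schedule is renewal, then in every MDP*

$$\max J-J(\pi)\le\frac{\operatorname{gap}(\pi)}{(1-\lambda)\min_sd_\mu(s)}.$$

*In particular, all stationary points are optimal. For each fixed $\epsilon>0$, an $\epsilon$-optimal policy can be found in polynomial time.*

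**(b)** *If the schedule is not renewal, the following hold, even with at most two actions per state, uniform $\mu$, and a mixing time depending only on the schedule.*

1. *For every $n$, some MDP with $O(n)$ states has $2^n-1$ strict local maxima that are not global.*
2. *For some constant $\epsilon>0$, finding an $\epsilon$-optimal policy is NP-hard.*
3. *If the numbers $\Pr(T\subseteq\mathcal T)$ are rational, finding a policy with $\operatorname{gap}(\pi)\le\epsilon$, for $\epsilon$ given in binary, is CLS-hard.*

Under a renewal schedule, the ranking of two actions does not depend on when $\pi$ acted before. Under any other schedule, we can build two continuations that are tied on average, but not when $\pi$ also acted $g$ steps earlier. The tie removes the linear part of the objective. The earlier action then contributes a product of two policy coordinates, and these products let us simulate any quadratic program.

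Table 1 applies the theorem. A schedule of the form $\{0,\dots,N'\}$ is renewal exactly when $N'$ is geometric.

| Objective | Schedule | Renewal? | Optimization |
|---|---|---|---|
| Excursion (ACE, ACE-STORM) | $\{0,\dots,N\}$ | ✓ | tractable |
| Linear surrogate [Kakade and Langford, 2002] | $\{N\}$ | ✓ | tractable |
| Excursion for a mixture of $\pi$ and $\mu$ | independent thinning of $\{0,\dots,N\}$ | ✓ | tractable |
| Counterfactual (GeoffPAC, VOMPS) | $\{0,\dots,N+\hat N\}$ | × | NP-hard |
| Truncated follow-on trace [Zhang and Whiteson, 2022] | $\{0,\dots,N\}$ given $N\le k$ | × | NP-hard |
| Partial-history weights [Hu and Wager, 2023] | $\{0,\dots,k\}$ | × | NP-hard |

*Table 1: Objectives induced by common weightings. Here $N\sim\mathrm{Geo}_\gamma$ and $\hat N\sim\mathrm{Geo}_{\hat\gamma}$ are independent, $\gamma,\hat\gamma\in(0,1)$, and $k\ge1$.*

For the counterfactual objective we can locate the accuracy at which hardness begins.

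**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix $\gamma,\hat\gamma\in(0,1)$ and $\tau\in\{24,25,\dots\}\cup\{\infty\}$, and put*

$$\epsilon_*=\gamma\hat\gamma(1-\gamma)(1-\hat\gamma)\,\min\Big\{\tau,\frac1{1-\gamma\hat\gamma}\Big\}^2 .$$

*On $\tau$-mixing MDPs:*

**(a)** *$J_{\gamma,\hat\gamma}$ is uniformly within $50\epsilon_*$ of either $J_{\rm avg}$ or an excursion objective, chosen from $(\gamma,\hat\gamma,\tau)$ alone. Hence linear programming finds a $100\epsilon_*$-optimal policy.*

**(b)** *Finding a $c\epsilon_*$-optimal policy is NP-hard. This holds with at most two actions per state, uniform $\mu$, and $d_\pi\le2d_\mu$ for every $\pi$.*

Thus, unless P = NP, no efficient algorithm improves by more than a constant factor on the worst-case error of simply solving an ordinary MDP. When $\gamma=\hat\gamma\ge1/2$ and $\tau=\infty$, the threshold is an absolute constant.

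**Remark 1.** The counterfactual objective does have a merit. It differs from $J_{\rm avg}$ by at most $4\tau^2(1-\gamma)(1-\hat\gamma)$, which is of second order in the inverse horizons (Appendix C). No renewal schedule is this accurate. Take states and actions in $\{0,1\}$, reward $sa$, uniform $\mu$, and a next state equal to the action with probability $3/4$. Always playing $1$ has average reward $3/4$, while $J_T\le1/2$ unless $\{0,1\}\subseteq T$. A renewal schedule therefore has bias at least $(1-\lambda)/4$, and $1/(1-\lambda)$ is its mean size when nonempty.

### 3.3 Extension to General Discount Functions

The same question arises in episodic problems. Let $w$ be any probability distribution on $\{0,1,\dots\}$. Given an MDP, not necessarily ergodic, and a start distribution $\nu$, define

$$J_w(\pi)=\sum_tw_t\,\nu^\top P_\pi^tr_\pi,\qquad \Delta(w)=\inf_{0\le\lambda<1}\|w-\mathrm{Geo}_\lambda\|_1 .$$

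**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for every $w$.*

**(a)** *For each $\epsilon>\Delta(w)$, solving one discounted MDP gives an $\epsilon$-optimal policy.*

**(b)** *If $\Delta(w)>0$, finding a $c\Delta(w)$-optimal policy is NP-hard.*

This covers quasi-hyperbolic discounting, summable power laws and time limits. For the mean reward over $H\ge2$ steps, Lemma 5 gives $\Delta(w)\ge4/27$. The best policy without a clock is therefore hard to approximate within a constant that does not depend on $H$.

## 4 Counterexample and Results

Suppose now that computation is free. Is the maximizer of the counterfactual objective a good policy to deploy? We test this on tasks in which every state has an action with reward at least $1-\epsilon$.

The excursion objective always passes this test. By Theorem 1(a) and $d_\mu>0$, its stationary points are optimal from every state. Their discounted values satisfy $(1-\gamma)V_\pi\ge1-\epsilon$, and averaging over $d_\pi$ gives $J_{\rm avg}(\pi)\ge1-\epsilon$.

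**Theorem 4.** *Let $\gamma,\hat\gamma\in(0,1)$ satisfy $\gamma+\hat\gamma>1$, and let $\epsilon>0$. There are an MDP satisfying Assumption 1, in which every state has an action with reward at least $1-\epsilon$, and a policy $\pi^\dagger$ with*

$$J_{\rm avg}(\pi^\dagger)\le1-\gamma\hat\gamma+\epsilon,$$

*such that:*

**(a)** *For uniform $\mu$, $\pi^\dagger$ is the only stationary point of $J_{\gamma,\hat\gamma}$, and hence its unique maximizer.*

**(b)** *For another behavior policy, $\pi^\dagger$ is a strict local maximum of $J_{\gamma,\hat\gamma}$ with value at most $1-\gamma\hat\gamma+\epsilon$, while the maximum is at least $1-\epsilon$.*

The MDP is a road whose states offer an optional toll. Paying buys a chance of skipping the rest of the road. Since $\gamma+\hat\gamma>1$, the objective weights the second step more than the first. Each state then pays because the later states pay, and a tiny compulsory toll at the end supports ever larger tolls before it. At the entrance, the agent prefers to stay in a costly trap forever.

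For the values $\gamma=0.99$ and $\hat\gamma=0.2$ reported by Lyu et al. [2020], the loss is about $20\%$ of the reward range. For $\gamma=\hat\gamma=0.99$ it is about $98\%$. The MDP depends on $\hat\gamma$, mixes slowly and is very unevenly covered by $\mu$. The result is therefore consistent with $J_{\gamma,\hat\gamma}\to J_{\rm avg}$ on each fixed MDP.

## 5 Related Work

Three lines of research are relevant. The first designs and analyzes off-policy and variance-reduced gradient methods. The counterfactual objective builds on the discounted density ratio of Gelada and Bellemare [2019], and VOMPS optimizes it with STORM [Cutkosky and Orabona, 2019]. Arjevani et al. [2023] and Cesani et al. [2026] study optimal rates for variance-reduced methods. Mambelli et al. [2024] compare the excursion objective with deployment performance. We know of no earlier classification of off-policy objectives, and no earlier hardness result for the counterfactual one.

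The second proves global optimality of policy gradient under geometric discounting [Kakade and Langford, 2002; Agarwal et al., 2021; Bhandari and Russo, 2024]. Theorem 1(a) is their argument applied to an auxiliary MDP. Theorem 1(b) shows that their conclusion extends to no other schedule.

The third concerns non-geometric time preferences. Strotz [1955] showed that only exponential discounting is time-consistent, and Feinberg and Shwartz [1994] showed that sums of discounted criteria can require time-dependent policies. The closest hardness results are those of Feinberg [2000], for constrained problems with several discount factors, and Vlassis et al. [2012], who encode quadratic programs in controllers for partially observed MDPs. See Mundhenk et al. [2000] for finite horizons. Our instances are unconstrained and fully observed, and our results cover every fixed non-renewal schedule. The unraveling in Theorem 4 resembles the behavior of the sophisticated agents of O'Donoghue and Rabin [1999].

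## 6 Conclusion

Renewal structure separates the tractable schedule objectives from the hard ones. The counterfactual objective lacks this structure. It is hard at the scale on which it differs from standard objectives, and its maximizer can be unsafe to deploy. These are worst-case results for tabular policies. Classifying clipped or signed traces remains open, as does finding the exact constants in Theorems 2 and 3.

# Appendix

## A The Hard MDP

Theorems 1 and 2 use one construction. Its parameters are:

- integers $1\le g\le L$ and a number $0<\eta\le1/8$;
- a symmetric $n\times n$ matrix $Q$ with absolute row sums at most $1$;
- for $\ell=1,2$, a set $\Gamma_\ell\subseteq\{1,\dots,L-1\}$, a set $I_\ell\subseteq\{0,\dots,L-1\}$, and a vector $p_\ell\in[-\frac12,\frac12]^n$.

Let $K$ be the matrix $(|Q_{ij}|)$ with its diagonal increased to make it doubly stochastic.

There are $2n$ *main* states $v_j,v'_j$, three *lanes* of states $(\ell,k)$ with $\ell\in\{0,1,2\}$ and $1\le k\le L$, and one *rest* state. Each main state also has a deterministic delay line of $g-1$ states leading to it. To *link* to a main state means to reach it through this line, exactly $g$ steps later.

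The states $(\ell,k)$ with $\ell\in\{1,2\}$ and $k\in\Gamma_\ell$ are *gates*. The gates and the states $v_j$ have actions $\pm1$. All other states have one action, and $\mu$ is uniform. The transitions are as follows.

- From $v_i$ under action $a$, link to $v_j$ with probability $K_{ij}/4+\eta aQ_{ij}$ and to $v'_j$ with probability $K_{ij}/4-\eta aQ_{ij}$. Move to $(\ell,1)$ with probability $(1+ap_\ell(i))/8$ for $\ell=1,2$. The remaining probability, at least $1/8$, goes to $(0,1)$.
- From $v_i'$, use the same probabilities with $a=0$.
- From $(\ell,k)$, move to $(\ell,k+1)$, or to rest if $k=L$. The exception is action $-1$ at a gate, which diverts to $(0,k+1)$ with probability $1/2$.
- From rest, move to a uniform main state with probability $1/(2L)$, and otherwise stay.

A transition into $(\ell,t+1)$ with $\ell\in\{1,2\}$ and $t\in I_\ell$ pays $1$. The reward $r(s,a)$ is the expected payment.

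Describe a policy by $x_j=\pi(+1|v_j)-\pi(-1|v_j)$ and $y_{\ell k}=\pi(+1|(\ell,k))$. Put $X=\operatorname{diag}(x)$ and $m=1/(n(g+3L+1))$. Let $\Pi_{\ell,t}$ be the product, over $k\in\Gamma_\ell$ with $k\le t$, of a factor equal to $(1+y_{\ell k})/2$ if $t-k\in\mathcal T$ and to $3/4$ otherwise.

**Lemma 1.** *This MDP satisfies Assumption 1 and is $12L$-mixing. If it has no gates, then $d_\pi\le2d_\mu$. For every schedule,*

$$J=\frac m8\sum_{\ell=1}^2\sum_{t\in I_\ell}\mathbb E\Big[\Pi_{\ell,t}\big(2n+\mathbb 1\{t\in\mathcal T\}\,p_\ell^\top X\phi_t\big)\Big],\tag{2}$$

*where*

$$\phi_t=\sum_{k\ge0}\eta^k\,\mathbb 1\{t+g,\dots,t+kg\in\mathcal T\}\,(QX)^k\mathbf 1\ \in[0,2]^n .$$

*Proof.* Under every policy, all states communicate with the rest state, which has a self-loop. From any state, rest is reached within $2L$ steps with probability at least $1/2$. The chain then stays there for $2L$ steps with probability at least $1/4$. Every row of $P_\pi^{2L}$ thus gives it mass at least $1/8$, and $(7/8)^6<1/2$ proves the mixing bound.

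Group the states into levels: the main states, each position in the delay lines, each position in the lanes, and rest. The level is a Markov chain that does not depend on the actions, so it remains stationary. Its mean return time to the main level is $(g+3L+1)/2$. The main level therefore has mass $2nm$, and each main state receives mass $m/2$ per step from rest. Since $K$ is doubly stochastic, the balance equations for $\mu$ are solved by giving each main state mass $m$.

Condition on $\mathcal T$. Let $m\phi_t(j)$ and $m\phi'_t(j)$ be the probabilities of $v_j$ and $v'_j$ at lag $t$. Both vectors equal $\mathbf 1$ at large lags. Adding the inflows from rest and from links gives, by downward induction on $t$,

$$\phi_t+\phi_t'=2\cdot\mathbf 1,\qquad\phi_t=\mathbf 1+\eta\,\mathbb 1\{t+g\in\mathcal T\}\,QX\phi_{t+g}.$$

Iterating gives the formula for $\phi_t$.

A transition into $(\ell,t+1)$ at lag $0$ requires entering lane $\ell$ from a main state at lag $t$. This has probability $\frac m8(2n+\mathbb 1\{t\in\mathcal T\}p_\ell^\top X\phi_t)$. It then requires passing each gate $k\le t$ at lag $t-k$, which has probability $\Pi_{\ell,t}$. This proves (2).

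Finally, suppose there are no gates, and take $\mathcal T=\{0,\dots,k\}$ with $k\to\infty$. Each pair $v_j,v_j'$, and each corresponding pair of delay states, has a fixed total mass that $\mu$ splits evenly. Lanes 1 and 2 receive at most $3/2$ times their mass under $\mu$. Under $\mu$, lane 0 holds half of each lane level. Hence $d_\pi\le2d_\mu$. ∎

With all gates set to $y=1$, define

$$C_{k\ell}=\sum_{t\in I_\ell}\mathbb E\big[\Pi_{\ell,t}\,\mathbb 1\{t,t+g,\dots,t+kg\in\mathcal T\}\big],\qquad D_k=C_{k1}p_1+C_{k2}p_2 .$$

**Lemma 2.** *$J$ is nondecreasing in each $y_{\ell k}$. Suppose that $D_0=\theta\eta b$, $D_1=\theta\mathbf 1$, and $\|D_k\|_\infty\le Rk\theta$ for $k\ge2$, where $b\in\mathbb R^n$, $\theta>0$ and $R\ge1$. Then on the face $y=\mathbf 1$,*

$$J=\text{const}+\frac{m\theta\eta}8\big(q(x)+e(x)\big),\qquad q(x)=b^\top x+x^\top Qx,\qquad\|\nabla e\|_\infty\le8R\eta.\tag{3}$$

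*Proof.* Since $|p_\ell^\top X\phi_t|\le n$, the factor multiplying $\Pi_{\ell,t}$ in (2) is at least $n$. It does not depend on $y$, which gives monotonicity. At $y=\mathbf 1$, (2) becomes

$$J=\text{const}+\frac m8\sum_{k\ge0}\eta^kD_k^\top X(QX)^k\mathbf 1 .$$

The terms $k=0,1$ give $q$. Term $k$ contains $k+1$ copies of $X$, and multiplication by $Q=Q^\top$ or by $X$ does not increase the sup norm. So each partial derivative of $D_k^\top X(QX)^k\mathbf 1$ is at most $(k+1)\|D_k\|_\infty$ in absolute value. Therefore

$$\|\nabla e\|_\infty\le R\sum_{k\ge2}k(k+1)\eta^{k-1}\le8R\eta.\qquad∎$$

**Lemma 3.** *Fix the schedule and $g,L,\Gamma_\ell,I_\ell$. Suppose the hypotheses of Lemma 2 hold with $b=0$ for vectors $p_1,p_2$ that are fixed multiples of $\mathbf 1$. Then finding a $c_0\theta/(RL)$-optimal policy in these MDPs is NP-hard, where $c_0>0$ is absolute.*

*Proof.* Given a cubic graph with edge set $E$, let $Q$ be $-1/3$ times its adjacency matrix. Then $q(x)=\frac43\operatorname{cut}(x)-n$, where $\operatorname{cut}(x)=\sum_{ij\in E}(1-x_ix_j)/2$. Choose a rational $\eta\in[\epsilon_0/(64R),\epsilon_0/(32R)]$. The error $e$ then varies by at most $\epsilon_0n/2$ over the cube.

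Take a policy that is $\epsilon_0\theta\eta/(80L)$-optimal, and raise its gates to $1$. Since $m\ge1/(5Ln)$, (3) gives $q(x)\ge\max q-\epsilon_0n$. As $q$ is multilinear, rounding one coordinate at a time gives a cut within $\epsilon_0n$ of the maximum. Now apply Fact 1.

If the two constants defining $p_1,p_2$ are irrational, replace them by nearby rationals. By (2), this changes $J$ arbitrarily little, uniformly in the policy and in $n$. Halving the accuracy absorbs the change. ∎

## B Proof of Theorem 1

Let $\Lambda=\{j:\Pr(j\in\mathcal T)>0\}$. For a finite nonempty $B\subseteq\Lambda$ with $t=\max B$, put

$$G_B=\mathbb 1\{t\in\mathcal T\}\prod_{j\in B\setminus\{t\}}\frac{3+\mathbb 1\{j\in\mathcal T\}}4,\qquad u_B(g)=\frac{\mathbb E\big[G_B\,\mathbb 1\{t+g\in\mathcal T\}\big]}{\mathbb E\,G_B}.$$

The denominator is positive because $t\in\Lambda$.

**Lemma 4.** *If, for every $g\ge1$, the number $u_B(g)$ does not depend on $B$, then the schedule is renewal.*

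*Proof.* The case $\Lambda=\emptyset$ is (1) with $\beta=0$. Otherwise, call the common value $u(g)$.

Fix $t\in\Lambda$. As $B$ ranges over the sets with maximum $t$, the products in $G_B$ span all functions of the indicators $\mathbb 1\{j\in\mathcal T\}$ with $j\in\Lambda$ and $j<t$. Hence

$$\Pr\big(t+g\in\mathcal T\ \big|\ \mathcal T\cap[0,t]=F\big)=u(g)$$

for every history $F\ni t$ of positive probability.

Let $\alpha_F(g)$ be the conditional probability that the next point after $t$ is $t+g$. Conditioning on that next point gives

$$u(g)=\alpha_F(g)+\sum_{h=1}^{g-1}\alpha_F(h)\,u(g-h).$$

This determines $\alpha_F$ from $u$, so $\alpha_F=\alpha$ is the same for all histories. Its total mass is less than $1$ because $\mathcal T$ is finite. Taking $\beta$ to be the law of the first point gives (1). ∎

**Proof of Theorem 1(a).** Put $G=\sum_g\alpha(g)P_\mu^{g-1}$ and

$$\tilde r(s,a)=\beta(0)r(s,a)+\sum_{t\ge1}\beta(t)\sum_{s'}P(s'|s,a)\,(P_\mu^{t-1}r_\mu)(s').$$

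Summing $J_T$ against (1) gives

$$J(\pi)=\Pr(\mathcal T=\emptyset)\,d_\mu^\top r_\mu+(1-\lambda)\,d_\mu^\top(I-P_\pi G)^{-1}\tilde r_\pi .$$

The matrix $G$ is nonnegative with row sums $\lambda$. So the second term is the normalized return of an MDP with discount $\lambda$ and start distribution $d_\mu$.

Let $A_\pi$ be the advantage function of this MDP, and let $\tilde d_\pi\ge(1-\lambda)d_\mu$ be its normalized occupancy. The performance difference lemma and the policy gradient theorem give

$$\max J-J(\pi)\le\max_{s,a}A_\pi(s,a),\qquad\operatorname{gap}(\pi)=\sum_s\tilde d_\pi(s)\max_aA_\pi(s,a).$$

Every term of the last sum is nonnegative, so the stated inequality follows.

For the algorithm, approximate $\alpha$ and $\beta$ by finitely supported rational subprobabilities. The laws (1) converge pointwise, hence in total variation, so the objectives converge uniformly over all MDPs. Solve the resulting discounted MDP by linear programming. ∎

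**Proof of Theorem 1(b).** By Lemma 4, there are $g,B_1,B_2$ with $u_{B_1}(g)\ne u_{B_2}(g)$. Put $t_\ell=\max B_\ell$ and

$$I_\ell=\{t_\ell\},\qquad\Gamma_\ell=\{t_\ell-j:j\in B_\ell,\ j<t_\ell\},\qquad L=\max\{g,t_1+1,t_2+1\}.$$

Then $C_{0\ell}=\mathbb EG_{B_\ell}>0$ and $C_{1\ell}=u_{B_\ell}(g)C_{0\ell}$. The $2\times2$ matrix $(C_{k\ell})_{k\le1}$ is therefore invertible.

Fix a small rational $\theta\in(0,1)$. Whenever $\|b\|_\infty\le1$, the equations $D_0=\theta\eta b$ and $D_1=\theta\mathbf 1$ then have a solution with $\|p_\ell\|_\infty\le1/2$. Since $\|D_k\|_\infty\le1$, Lemma 2 applies with $R=1/\theta$. The MDP has $O(n)$ states. Here and below, constants depend only on the schedule.

We need two further consequences of (2). First,

$$\frac{\partial J}{\partial y_{\ell k}}\ge\frac{mn}8\,2^{-L}\Pr(t_\ell-k\in\mathcal T),\tag{4}$$

which is a positive constant because $B_\ell\subseteq\Lambda$. Second, the derivative bound used in Lemma 2 shows that $\nabla_xJ$ is $O(1)$-Lipschitz in $y$, in the $\ell_1$ norm.

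*Statement 1.* Take $q(x)=\frac12\sum_j(x_j+x_j^2)$ and $\eta\le1/(32R)$, so that $\|\nabla e\|_\infty\le1/4$. At each vertex $x$ of the cube, $\partial_j(q+e)$ is nonzero and has the sign of $x_j$. Together with (4), this makes $(x,\mathbf 1)$ a strict local maximum. If $x$ has $k\ge1$ negative coordinates, then $q+e$ is at least $k/2$ below its value at $x=\mathbf 1$.

*Statement 2.* Apply Lemma 3.

*Statement 3.* Rescale an instance $(q,\epsilon)$ of Fact 2 so that $\|b\|_\infty\le1$ and $Q$ has absolute row sums at most $1$. The numbers $C_{0\ell},C_{1\ell}$ are rational, so the MDP is rational.

Suppose $\operatorname{gap}(\pi)\le\epsilon'$. The gap is a sum of nonnegative terms, one for each state. By (4), every gate is within $O(\epsilon')$ of $1$. The Lipschitz bound and (3) then give

$$\max_{x'}\langle\nabla q(x),x'-x\rangle=O(n\epsilon'/\eta+n\eta).$$

This is at most $\epsilon^2/9$ for suitable $\eta=\Theta(\epsilon^2/n)$ and $\epsilon'=\Theta(\epsilon^4/n^2)$, both of polynomial bit length.

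Each coordinate with $|\partial_jq(x)|>\epsilon/3$ is then within $\epsilon/3$ of the endpoint toward which its derivative points. Move all such coordinates to those endpoints. Every partial derivative changes by at most $2\epsilon/3$, so the new point solves the instance of Fact 2. ∎

## C Proof of Theorem 2

For a distribution $w$ on $\{0,1,\dots\}$, put $\bar w_t=\sum_{k\ge t}w_k$ and

$$\delta_t=\sum_{k\ge0}|w_{t+k}-\bar w_tw_k|,\qquad\delta=\sup_t\delta_t .$$

The next lemma says that a nearly memoryless law is nearly geometric. Stability results of this type are classical [Azlarov and Volodin, 1986]. We prove the version that we need.

**Lemma 5.** $\delta/3\le\Delta(w)\le12\delta$.

*Proof.* Geometric laws have $\delta=0$, so the triangle inequality gives the first bound.

For the second, choose $z$ with $\sum_tw_tz^{t+1}=1/2$. Then $z\in[1/2,1)$ and $(1-z)\sum_tz^t\bar w_t=1/2$. Define

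$$\psi_k=(1-z)\sum_tz^tw_{t+k},\qquad e=\psi-w/2 ,$$

so that $\|e\|_1\le\delta$. Substitute $w=2(\psi-e)$ into the identity $\psi_k=(1-z)w_k+z\psi_{k+1}$. With $\lambda=2-1/z\in[0,1)$, this gives

$$\psi_{k+1}=\lambda\psi_k+2(1-\lambda)e_k .$$

Hence $\sum_k|\psi_k-\psi_0\lambda^k|\le2\delta$, and so $\sum_k|w_k-2\psi_0\lambda^k|\le6\delta$. Normalizing the geometric sequence costs at most another $6\delta$. ∎

**Proof of Theorem 2.** Let $w$ be the law of $N+\hat N$, so that $J_{\gamma,\hat\gamma}=\sum_tw_td_\mu^\top P_\pi^tr_\pi$. Put $h_k=\sum_{i<k}\gamma^i\hat\gamma^{k-1-i}$. Then $w_0=(1-\gamma)(1-\hat\gamma)$ and $w_t=w_0h_{t+1}$. For $\gamma\ne\hat\gamma$,

$$\bar w_t=A\gamma^t+B\hat\gamma^t,\qquad A=\frac{\gamma(1-\hat\gamma)}{\gamma-\hat\gamma},\quad B=1-A,\quad AB(\gamma-\hat\gamma)^2=-\gamma\hat\gamma w_0 .\tag{5}$$

The identities derived from (5) extend to $\gamma=\hat\gamma$ by continuity.

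*Part (a).* Since $w_t\le(t+1)w_0$, for finite $\tau$ we have

$$|J_{\gamma,\hat\gamma}-J_{\rm avg}|\le w_0\sum_t(t+1)2^{-\lfloor t/\tau\rfloor}\le4w_0\tau^2 .$$

If $\tau\le1/(1-\gamma\hat\gamma)$, then $\gamma\hat\gamma\ge23/24$, and this bound is at most $5\epsilon_*$.

Otherwise, (5) gives $\bar w_{t+k}-\bar w_t\bar w_k=-\gamma\hat\gamma w_0h_th_k$. Taking differences in $k$,

$$\delta_t=\gamma\hat\gamma w_0h_t\sum_k|h_{k+1}-h_k| .$$

The sequence $h$ starts at $0$ and tends to $0$, and its increments change sign once. Also $h_k\le1/(1-\min\{\gamma,\hat\gamma\})\le2/(1-\gamma\hat\gamma)$. Thus $\delta\le8\epsilon_*$.

By Lemma 5, some rational $\lambda$ has $\|w-\mathrm{Geo}_\lambda\|_1\le100\epsilon_*$. Since rewards lie in $[0,1]$, this gives $|J_{\gamma,\hat\gamma}-J_{\lambda,0}|\le50\epsilon_*$.

*Part (b).* Use the MDP of Appendix A without gates, with

$$g=\Big\lfloor\min\Big\{\frac\tau{24},\frac1{1-\gamma\hat\gamma}\Big\}\Big\rfloor,\quad L=2g,\quad I_1=\{0,\dots,g-1\},\quad I_2=\{g,\dots,2g-1\}.$$

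By Lemma 1, it is $\tau$-mixing and has $d_\pi\le2d_\mu$.

Let $U_k=\frac1g\sum_{t<g}\bar w_{kg+t}$. Then $C_{k1}=gU_k$ and $C_{k2}=gU_{k+1}$. By (5),

$$U_k=A\sigma\gamma^{kg}+B\hat\sigma\hat\gamma^{kg},\qquad\sigma=\frac1g\sum_{t<g}\gamma^t,\quad\hat\sigma=\frac1g\sum_{t<g}\hat\gamma^t .$$

Choose $p_1=\frac12U_1\mathbf 1$ and $p_2=-\frac12U_0\mathbf 1$. Then

$$D_k=\frac g2(U_1U_k-U_0U_{k+1})\,\mathbf 1=\frac g2\,\gamma\hat\gamma w_0\,\sigma\hat\sigma\,h_gh_{kg}\,\mathbf 1 .$$

Since $h_0=0$ and $h_{kg}\le kh_g$, Lemma 3 applies with $R=1$ and $\theta=\frac g2\gamma\hat\gamma w_0\sigma\hat\sigma h_g^2$.

The choice of $g$ gives $(\gamma\hat\gamma)^{g-1}\ge1/e$. Hence $\sigma,\hat\sigma\ge1/e$ and $h_g\ge g/e$. It also gives $g\ge\frac1{48}\min\{\tau,1/(1-\gamma\hat\gamma)\}$. So $\theta/L$ is at least an absolute constant times $\epsilon_*$. ∎

## D Proof of Theorem 3

Replacing $w$ by $\mathrm{Geo}_\lambda$ changes the objective by at most $\frac12\|w-\mathrm{Geo}_\lambda\|_1$. Choosing a suitable rational $\lambda$ proves (a).

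For (b), choose $t$ with $\delta_t\ge\delta/2>0$. Then $t\ge1$, because $\delta_0=0$. Define

$$\varsigma_k=\operatorname{sign}(w_{t+k}-\bar w_tw_k),\qquad\kappa=\frac{\delta_t}{3(1+\bar w_t)},\qquad f_k=\frac{\varsigma_k-\sum_iw_i\varsigma_i}3-\kappa .$$

Since $\delta_t\le2\bar w_t$, we have $\kappa\le1/3$ and $|f_k|\le1$. Lemma 5 gives $\kappa\ge\Delta(w)/144$. Direct substitution gives

$$\sum_kw_kf_k=-\kappa,\qquad\sum_kw_{t+k}f_k=\kappa.\tag{6}$$

Given a cubic graph with $n$ vertices and edge set $E$, create one state for each vertex and each edge. Let $\nu$ be uniform on these $5n/2$ states.

- An edge state chooses an endpoint and reaches it exactly $t$ steps later.
- A vertex state chooses *open* or *close*. Opening starts a deterministic path that pays $(1+f_k)/2$ after $k$ steps, for $k\ge0$. Closing leads to an absorbing state.
- All other rewards are $1/2$.

Let $z_j$ be the probability that vertex $j$ opens. By (6),

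$$J_w\le\frac12+\frac\kappa{5n}\Phi(z),\qquad\Phi(z)=\sum_{ij\in E}\max\{z_i,z_j\}-\sum_jz_j,$$

with equality when each edge chooses its better endpoint. Let $k^*$ be the minimum size of a vertex cover. Opening such a cover gives $\Phi=|E|-k^*$. So an $\epsilon$-optimal policy has $\Phi(z)\ge|E|-k^*-5n\epsilon/\kappa$.

For $u\in[0,1]$, let $Z_u=\{j:z_j>u\}$. Then $\Phi(z)=\int_0^1\Phi(\mathbb 1_{Z_u})\,du$, so one of these at most $n+1$ sets has $\Phi(\mathbb 1_{Z_u})\ge\Phi(z)$. Add to it one endpoint of every uncovered edge. The result is a vertex cover of size at most

$$|E|-\Phi(\mathbb 1_{Z_u})\le k^*+5n\epsilon/\kappa .$$

By Fact 1, finding such a cover is NP-hard for $\epsilon\le\epsilon_0\kappa/5$.

Finally, truncate $f$ and round it to rationals, so that the MDP is finite and rational. This changes $J_w$ arbitrarily little, uniformly over graphs and policies. Hardness therefore holds at accuracy $\epsilon_0\kappa/10$. ∎

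## E Proof of Theorem 4

We use costs $1-r$ and may assume $\epsilon<\gamma\hat\gamma$. Let $w$ be as in Appendix C, and put

$$x_*=\frac{\gamma+\hat\gamma-1}{\gamma\hat\gamma}\in(0,1),\qquad b=\gamma\hat\gamma-\frac\epsilon2 .$$

**Lemma 6.** *For $0<x<x_*$ and $t\ge0$,*

$$(1-x)\sum_{k\ge1}w_kx^{k-1}>w_0,\qquad\sum_{k\ge1}w_{t+k}\,x_*^{k-1}=\gamma\hat\gamma\,\bar w_t .$$

*Proof.* We have $\sum_kw_kx^k=w_0/((1-\gamma x)(1-\hat\gamma x))$. The inequality is therefore equivalent to $1-x>(1-\gamma x)(1-\hat\gamma x)$, which for $x>0$ means $x<x_*$.

Since $1-\gamma x_*=(1-\gamma)/\hat\gamma$, we have $\sum_{k\ge1}\gamma^kx_*^{k-1}=\gamma\hat\gamma\sum_{k\ge0}\gamma^k$. The same holds with $\gamma$ and $\hat\gamma$ exchanged. For $\gamma\ne\hat\gamma$, the sequence $k\mapsto w_{t+k}$ is a linear combination of $\gamma^k$ and $\hat\gamma^k$, which gives the identity. The case $\gamma=\hat\gamma$ follows by continuity. ∎

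**Proof of Theorem 4.** The states are a *home* $z_0$, road states $z_1,\dots,z_n$, and a *trap* $z_{n+1}$. The tolls are $c_i=\min\{1,\epsilon q^{i-n_0}\}$. The parameters $x$, $q$, $n_0$, $n$ and $\eta$ are chosen below.

- At home, *stay* costs $0$ and remains there. *Roam* costs $1$, moves to $z_i$ with probability $\eta^i$ for $1\le i\le n+1$, and otherwise remains at home.
- At a road state $z_i$, *pay* costs $c_i$ and moves to $z_{i-1}$ with probability $x$, and otherwise home. If $i>n_0$, there is also an action *pass*, which costs $0$ and moves to $z_{i-1}$.
- At the trap, *stay* costs $b$ and remains there. *Leave* costs $0$ and moves to $z_n$.

Every state has an action of cost at most $\epsilon$. Let $\pi^\dagger$ stay at home, pay every toll, and stay in the trap. We enforce ergodicity in the last step.

*Step 1: the road.* Given $x<x_*$, Lemma 6 lets us choose $q>1$ and $n_0$ with

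$$(1-x)\sum_{k=1}^{n_0}w_kx^{k-1}q^{-k}>w_0 .$$

Suppose that home stays and that $z_1,\dots,z_{i-1}$ pay, where $i>n_0$. For a start at $z_i$ at time $0$, passing has weighted cost $S=\sum_{k=1}^{i-1}w_kx^{k-1}c_{i-k}$. Paying has weighted cost $w_0c_i+xS$. Since $c_{i-k}\ge q^{-k}c_i$, paying is strictly cheaper, by a margin that does not depend on $\eta$.

*Step 2: the trap.* Suppose that home stays and all road states pay. Leaving the trap produces expected costs $\ell_0=0$, then $\ell_k=x^{k-1}c_{n+1-k}$ for $1\le k\le n$, and $0$ afterward. Put $E_t=\sum_kw_{t+k}(\ell_k-b)$. If the trap stays with probability $y$, a start there has weighted cost

$$F(y)=b+(1-y)\sum_ty^tE_t,\qquad F'(y)=-\sum_t(t+1)y^t(E_t-E_{t+1}).$$

Consider the limiting sequence $\ell_k=x_*^{k-1}$, $k\ge1$. For it, Lemma 6 gives $E_t=\frac\epsilon2\bar w_t$, so $F'\le-\epsilon w_0/2$ on $[0,1]$.

Because $w$ decays exponentially, pointwise convergence of $\ell\in[0,1]^{\mathbb N}$ implies uniform convergence of $F'$. Choose $x$ close to $x_*$, then $q$ and $n_0$ as in Step 1, and then $n$ large. This ensures $F'<0$ on $[0,1]$.

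*Step 3: uniqueness.* Let $\mu$ be uniform and let $\eta\to0$, with the other parameters fixed. The balance equations give $d_\mu(z_i)=\Theta(\eta^i)$ for $0\le i\le n+1$. For the chain started from $d_\mu$ and run under $\pi$,

$$\frac{\partial J_{\gamma,\hat\gamma}}{\partial\pi(a|s)}=\sum_t\Pr(s_t=s)\sum_kw_{t+k}\,\mathbb E_\pi[r_k\mid s_0=s,a_0=a].\tag{7}$$

The inner sum lies in $[0,\bar w_t]$, and $\sum_t\bar w_t<\infty$.

At home, the derivative toward *stay* is at least $d_\mu(z_0)w_0-O(\eta)>0$ for every policy. So home stays at every stationary point.

Then $z_i$ can be occupied at a time $t\ge1$ only after a start at a higher index, which has probability $O(\eta^{i+1})$. Once the lower road states pay, Step 1 shows that the term $t=0$ in (7) favors *pay* by $\Omega(\eta^i)$. For small $\eta$, induction on $i$ shows that all road states pay.

The trap receives no inflow, so its derivative toward *stay* is $-d_\mu(z_{n+1})F'(y)>0$. Thus $\pi^\dagger$ is the only stationary point, and every derivative there strictly favors the chosen action. Fix such an $\eta$.

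*Step 4: the second behavior policy.* Let $\mu$ leave the trap with probability $\zeta$ instead of $1/2$. This changes the stationary mass of the trap and rescales all other masses by a common factor. Under $\pi^\dagger$, no mass enters or leaves the trap. By (7), the strict signs at $\pi^\dagger$ are unchanged, so it remains a strict local maximum.

As $\zeta\to0$, we have $d_\mu(z_{n+1})\to1$ and $J_{\gamma,\hat\gamma}(\pi^\dagger)\to1-b$. Fix $\zeta$ so that this value is below $1-b+\epsilon/4$. The greedy policy has value at least $1-\epsilon$.

*Step 5: ergodicity.* Let *stay* at home move to the trap with probability $\xi$. Then mix every transition distribution with the uniform distribution, giving the latter weight $\xi^2$. Assumption 1 now holds.

Both behavior chains are irreducible at $\xi=0$, so the objective and its gradient are jointly continuous in $(\pi,\xi)$. The conclusions of Step 4 therefore persist for small $\xi$, which proves (b).

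For uniform $\mu$, compactness shows that all stationary points approach $\pi^\dag$ as $\xi\to0$. Near $\pi^\dagger$ the derivatives keep their strict signs, so the only stationary point there is $\pi^\dagger$. This proves (a).

Finally, under $\pi^\dagger$ the trap is reached from any state in expected time $O(1/\xi)$, and is left with probability at most $\xi^2$ per step. Its stationary mass tends to $1$. Hence $J_{\rm avg}(\pi^\dagger)\to1-b=1-\gamma\hat\gamma+\epsilon/2$, and any sufficiently small $\xi$ completes the proof. ∎
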